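# Semi-private learning of halfspaces: How to repair and shorten the analysis of PILLAR

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-private learner may use public unlabelled data freely but must protect its labelled data. The main theorem of Pinto, Hu, Yang and Sanyal (2023) asserts that their algorithm PILLAR learns large-margin halfspaces in this model with a labelled sample size linear in the inverse margin. We show that this theorem is false as stated, and that no other algorithm satisfies it either. We then give a short, self-contained proof of a corrected theorem for an efficient variant of PILLAR. The corrected theorem covers the same distributions and the whole original parameter range, and it needs less public data. Its labelled bound has one additional term, which is necessary whenever it dominates (for small error and $\delta\le\epsilon$). The proof uses no private risk minimisation theorem, no PCA perturbation theorem and no uniform convergence.

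## 1 Introduction

Differential privacy protects the individuals in a training set, but the noise it requires can be costly in high dimension. Public unlabelled data can lower this cost by revealing the important directions. PILLAR [1] computes the top $k$ principal components of the public data, projects the private data onto them, and minimises a hinge loss privately. Its main guarantee, Theorem 1 of [1], concerns data separated with margin $\gamma_0$ by a unit vector whose projection on the top $k$ components has length at least $1-\xi_0$.

**That theorem is false as stated, so we cannot prove it verbatim.** The projection can preserve most of the separator and still destroy the margin. We refer throughout to the June 2023 arXiv version of [1], and we do not question its experiments.

Our repair is to take smaller gradient steps outside the principal subspace, instead of discarding those directions. The analysis compares the iterates with a reference vector that receives the same noise as they do outside the subspace. Only $k$ coordinates of noise then enter the descent inequality. The reference vector remains a good classifier, because each example sees its noise through a single inner product.

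This paper makes three contributions.

- We prove that $\tilde O\big(\frac1{\alpha\epsilon}(\frac{\sqrt k}{\gamma_0}+\frac{\xi_0}{\gamma_0^2})\big)$ private examples suffice for error $\alpha$, under exactly the hypotheses of [1]. The same proof handles pure projection when $\xi_0$ is small.
- We prove every step directly, apart from textbook inequalities such as those of Weyl and McDiarmid. The complete argument is in Appendices A.1 and A.2.
- We show that both changes are forced. Pure projection can fail at every sample size, and no learner can avoid the extra term.

## 2 Semi-Private Learning

**Definition 1 (Differential privacy [2]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in Z]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in Z]+\delta$ for every event $Z$ and all datasets $S,S'$ that differ in one entry.

### 2.1 The learning model

Examples are pairs $(x,y)$, with $x$ a unit vector in $\mathbb R^d$ and $y\in\{-1,1\}$. The halfspace with normal $v$ has error at most $\operatorname{err}(v)=\mathbb P_D[y\langle v,x\rangle\le0]$, where we count ties as mistakes.

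**Definition 2 (Semi-private learner [1, 3]).** An algorithm receives a labelled sample $S^L$ of size $n^L$ and an unlabelled sample $S^U$ of size $n^U$. It is an $(\alpha,\beta,\epsilon,\delta)$-semi-private learner on a family $\mathcal D$ if:

- it is $(\epsilon,\delta)$-DP in $S^L$ for each fixed $S^U$; and
- when both samples are drawn i.i.d. from any $D\in\mathcal D$, its output has error at most $\alpha$ with probability at least $1-\beta$.

### 2.2 Damped PILLAR: An efficient learner

The algorithm takes a margin parameter $\mu\in(0,1]$ and a damping factor $\tau\in[0,1]$. It uses the constants

$$
a=\frac{\alpha}{120},\qquad \Lambda=\log\frac1{a\delta},\qquad r=\Big\lceil\log_2\frac3\beta\Big\rceil,\qquad T=\Big\lceil\frac4{(a\mu)^2}\Big\rceil,
$$

$$
\frac1{\sigma^{2}}=k+2\Lambda T(a\tau)^2,\qquad m=\Big\lceil\frac{4\sqrt{\Lambda T}}{\sigma\epsilon}\Big\rceil,\qquad n^L=2rm .
$$

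> **Algorithm 1: $\mathcal A(k,\mu,\tau)$**
>
> 1. Let $\hat P$ be the orthogonal projector onto the top $k$ eigenvectors of $\hat\Sigma=\frac1{n^U}\sum_{x\in S^U}xx^\top$. Put $\hat Q=I-\hat P$ and $H=\hat P+\tau\hat Q$.
> 2. Split $S^L$ into $r$ training blocks of size $m$ and a validation set of size $rm$.
> 3. (Noisy GD.) On each block $(x_i,y_i)_{i\le m}$, start from $v_1=0$. For $t=1,\dots,T$, draw a fresh $z_t\sim N(0,\sigma^2I_d)$ and set
> $$g_t=-\frac1m\sum_{i:\,y_i\langle v_t,x_i\rangle<1}y_ix_i,\qquad v_{t+1}=v_t-aH(g_t+z_t).$$
> The block's candidate is $\bar v=\frac1T\sum_{t\le T}v_t$.
> 4. Output candidate $j$ with probability proportional to $e^{-\epsilon N_j/2}$, where $N_j$ is its number of validation mistakes.

The running time is polynomial. For $\tau=0$ the algorithm uses the private features only through their projections, as PILLAR does. Its optimiser differs from that of [1] in using full gradients, unconstrained iterates and disjoint blocks.

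## 3 Theoretical Results

We first recall the assumptions of [1] and explain why the original guarantee fails. We then state the corrected guarantee and compare it with earlier work.

### 3.1 Problem setting

Let $\Sigma=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_{d+1}=0$. Assume that $\Delta_k=\lambda_k-\lambda_{k+1}>0$. Let $P$ be the orthogonal projector onto the top $k$ eigenvectors of $\Sigma$.

**Definition 3 (Large margin low rank distributions [1]).** For $\gamma_0\in(0,1)$ and $\xi_0\in[0,1)$, a distribution belongs to $\mathcal D_{\gamma_0,\xi_0}$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma_0$ almost surely and $\|Pw\|\ge1-\xi_0$.

The second condition is equivalent to $\|w-Pw\|\le\rho_0$, where

$$\rho_0=\sqrt{2\xi_0-\xi_0^2},\qquad\text{so that}\qquad \xi_0\le\rho_0^2\le2\xi_0 .$$

**The original claim.** Let $\zeta=\gamma_0(1-\xi_0-\gamma_0/10)>0$, $\beta<1/4$ and $\epsilon<1/\sqrt k$. Theorem 1 of [1] asserts that PILLAR is a semi-private learner on $\mathcal D_{\gamma_0,\xi_0}$ with

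$$
n^U=O\Big(\frac{\log(2/\beta)}{\gamma_0^2\Delta_k^2}\Big),\qquad n^L=\tilde O\Big(\frac{\sqrt k}{\alpha\epsilon\zeta}\Big).\tag{1}
$$

The proof in [1, Appendix A.2] writes $x=cw+b$ with $b\perp w$. Step (a) of its margin bound then uses $\langle\hat Pb,\hat Pw\rangle=0$. This step is invalid, because projections do not preserve orthogonality. The next result shows that the gap cannot be filled.

**Proposition 1 (The original claim fails).**

**(a)** Let $k=1$, $d=2$ and $\gamma_0\le\min\{\rho_0,1/\sqrt2\}$. There is a $D\in\mathcal D_{\gamma_0,\xi_0}$ with $\Delta_1=1/2$ for which the following holds for every $n^U\ge1$. With probability at least $5/8$, every classifier that depends only on $\hat Px$ has error at least $1/8$.

**(b)** Let $M=\lfloor\xi_0/(2\gamma_0^2)\rfloor\ge k$, $d\ge k+M$, $\alpha\le1/32$ and $\beta\le1/4$. Every $(\alpha,\beta,\epsilon,\delta)$-semi-private learner on $\mathcal D_{\gamma_0,\xi_0}$ needs
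$$n^L\ge\frac{M}{32\alpha(\epsilon+\delta)}.$$
This holds for any $n^U$, even under the promise $\Delta_k\ge1/(2k)$.

Part (a) refutes the claim for PILLAR, for instance at $\gamma_0=3/5$ and $\xi_0=1/5$. Part (b) refutes it for every algorithm. To see this, fix $k=1$, $\xi_0=1/2$ and $\alpha,\beta,\epsilon,\delta$, and let $\gamma_0\to0$. Then (1) promises $\tilde O(1/\gamma_0)$ labelled examples, whereas $\Omega(1/\gamma_0^2)$ are needed.

### 3.2 Private labelled sample complexity

**Theorem 2.** Let $k\le d$, $\gamma_0\in(0,1)$, $\xi_0\in[0,1)$, $\alpha,\beta,\delta\in(0,1)$ and $\epsilon\in(0,1]$. Algorithm 1 is an $(\alpha,\beta,\epsilon,\delta)$-semi-private learner on $\mathcal D_{\gamma_0,\xi_0}$ in each of the following settings.

**(i) Damping.** Take $\mu=\gamma_0$ and $\tau=\min\{1,(\rho_0+\sqrt{\gamma_0})^2\}$. The sample sizes are
$$
n^U=O\Big(\frac{\log(2/\beta)}{\gamma_0\Delta_k^2}\Big),\qquad n^L=\tilde O\Big(\frac{\sqrt k}{\alpha\epsilon\gamma_0}+\frac{\rho_0^2}{\alpha\epsilon\gamma_0^2}\Big).
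$$

**(ii) Pure projection.** If $\rho_0<\gamma_0$, take $\mu=(\gamma_0-\rho_0)/2$ and $\tau=0$. The sample sizes are
$$
n^U=O\Big(\frac{\log(2/\beta)}{(\gamma_0-\rho_0)^2\Delta_k^2}\Big),\qquad n^L=\tilde O\Big(\frac{\sqrt k}{\alpha\epsilon(\gamma_0-\rho_0)}\Big).
$$

In both settings $\tilde O$ hides only the factor $\log(2/\beta)\log(2/(\alpha\delta))$.

Setting (ii) gives (1) when $\rho_0\le\gamma_0/2$. By Proposition 1(a), its condition $\rho_0<\gamma_0$ cannot be relaxed for $\gamma_0\le1/\sqrt2$. Setting (i) recovers (1) more widely.

**Corollary 3.** For the parameters of the original claim, Algorithm 1 achieves both bounds in (1) in each of these cases:

- **(a)** $\xi_0\le\gamma_0\sqrt k$.
- **(b)** The separator also satisfies $y\langle Pw,x\rangle\ge\gamma_0\|Pw\|^2$ almost surely. This is the population form of the inequality that the invalid step was meant to supply.
- **(c)** $\alpha\le1/32$, $\delta\le\epsilon$, and some learner achieves the labelled bound in (1) in all dimensions.

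**Distribution shift.** Suppose that $S^U$ is drawn from a distribution within total variation distance $\eta$ of the marginal of $D$. Then Theorem 2 holds with $\rho_0$ replaced by $\rho_0+2\eta/\Delta_k$ (Appendix A.3). Unlike Theorem 2 of [1], this needs no assumption on third moments.

### 3.3 Comparison with existing results and discussion

**The original analysis.** The closest work is [1], and we know of no other proof or correction of its theorem. Its argument imports three substantial results, each of which we replace by a short computation.

| Imported in [1] | Replacement here |
|---|---|
| Privacy and excess risk of Noisy SGD [4], which rest on subsampling, advanced composition and a last-iterate analysis | One Gaussian moment and one telescoping sum (Lemmas 4 and 5) |
| Convergence of empirical eigenspaces [5] | One chain of norm inequalities (Lemma 6) |
| A relative-deviation VC bound | Exchanging one training example for a fresh one |

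We control the error of each candidate only in expectation, and Step 4 supplies the confidence. Avoiding the VC bound also removes the restriction $\epsilon<1/\sqrt k$.

**Private large-margin learning.** Nguyen, Ullman and Zakynthinou [6] achieve $\tilde O(1/(\alpha\epsilon\gamma_0^2))$ without public data, using random projection. Wang, Zhu and Wang [7] combine random projection with full-batch noisy descent on the hinge loss, and Ghazi et al. [8] analyse a private batch perceptron. Bun, Carmosino and Sorrell [9] use boosting, and they already derive generalisation from privacy for this problem. For $k\le1/\gamma_0^2$, Theorem 2(i) interpolates between the rate of [6] and the rate in (1).

**Public subspaces and preconditioning.** Public data has been used to project private gradients [10], to treat their principal and residual parts separately [11], and to precondition them [12]. Our matrix $H$ is a simple instance of these ideas. Ullah et al. [13] use unlabelled public data to reduce the dimension of generalised linear models. The observation that unconstrained linear predictors tolerate high-dimensional noise appears in [14, 15]. Our moving reference vector exploits it in the manner of perturbed-iterate analysis [16].

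**Other borrowed techniques.** Lemma 4 is the standard moment calculation for Gaussian noise [17]. Lemma 6 combines the Davis–Kahan argument [18] with the concentration step used in [5]. The exchange argument is folklore; see [19]. Step 4 is the exponential mechanism [20], used to raise the confidence as in [1, 4]. Proposition 1(b) combines the rare-points construction of [21] with a private Assouad coupling [22].

## 4 Conclusion

A separator that is close to the principal subspace need not keep its margin after projection, and for this reason the guarantee of [1] fails. Damping the remaining directions gives a valid guarantee on the same distributions, with an elementary proof. For $\alpha\le1/32$ and $\delta\le\epsilon$, it meets the originally claimed dimension-free bounds, up to logarithms, whenever any learner can.

## A Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use two standard facts.

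- *Weyl's inequality.* For symmetric $A,B$, we have $\lambda_j(A+B)\le\lambda_j(A)+\|B\|$.
- *McDiarmid's inequality.* If a function $f$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P[f>\mathbb Ef+t]\le e^{-2t^2/(nc^2)}$.

### A.1 Noisy GD

In this subsection $S^U$ is fixed, and we consider Step 3 on one block $S$. The vector $g_t$ has norm at most $1$. It is a subgradient at $v_t$ of the convex hinge loss
$$L(v)=\frac1m\sum_{i\le m}\big(1-y_i\langle v,x_i\rangle\big)_+ .$$

**Lemma 4.** The map $S\mapsto\bar v$ is $(\epsilon,a\delta)$-DP.

*Proof.* The iterates are functions of the transcript $(g_t+z_t)_{t\le T}$. Let $R$ be the ratio of the transcript's densities under $S$ and under a neighbour $S'$. Run the algorithm on $S$, and let $b_t=g_t-g_t'$, where $g_t'$ is computed from $S'$ at the same point $v_t$. Then $b_t$ is determined by the past, $\|b_t\|\le2/m$, and
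$$R=\prod_{t\le T}\exp\frac{2\langle z_t,b_t\rangle+\|b_t\|^2}{2\sigma^2}.$$
Let $q=2\Lambda/\epsilon\ge1$. Given the past, the $q$-th power of the $t$-th factor has mean $\exp\big(q(q+1)\|b_t\|^2/(2\sigma^2)\big)$. By the choice of $m$,
$$\mathbb ER^q\le\exp\frac{4q^2T}{(m\sigma)^2}\le e^{\Lambda}.$$
Markov's inequality gives $\mathbb P_S[R>e^\epsilon]\le e^{\Lambda-q\epsilon}=a\delta$. Hence $\mathbb P_S[Z]\le e^\epsilon\,\mathbb P_{S'}[Z]+a\delta$ for every event $Z$. ∎

For $p$ in the range of $H$, write $|p|^2=p^\top H^+p=\|\hat Pp\|^2+\|\hat Qp\|^2/\tau$, where $H^+$ is the pseudoinverse. The last term is absent when $\tau=0$.

**Lemma 5.** Suppose that some $u$ in the range of $H$ satisfies $|u|^2\le2$ and $y_i\langle u,x_i\rangle\ge\mu$ for all $i$. Then $\mathbb EL(\bar v)\le3a$.

*Proof.* Define the reference vectors
$$u_t=\frac2\mu u-a\tau\hat Q\sum_{s<t}z_s .$$
The difference $p_t=v_t-u_t$ lies in the range of $H$ and satisfies $p_{t+1}=p_t-aH(g_t+\hat Pz_t)$. Since $z_t$ is centred and independent of the past,
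$$
\begin{aligned}
\mathbb E|p_{t+1}|^2&\le\mathbb E|p_t|^2-2a\,\mathbb E\langle p_t,g_t\rangle+a^2(1+k\sigma^2)\\
&\le\mathbb E|p_t|^2-2a\,\mathbb E[L(v_t)-L(u_t)]+2a^2 .
\end{aligned}
$$
The second line uses convexity and $k\sigma^2\le1$. Summing over $t$ and using $|p_1|^2\le8/\mu^2$ gives
$$\frac1T\sum_{t\le T}\mathbb E[L(v_t)-L(u_t)]\le\frac4{a\mu^2T}+a\le2a .$$

It remains to bound $L(u_t)$. For each $i$ we have $y_i\langle u_t,x_i\rangle\ge2-G$, where $G$ is a centred Gaussian of variance $\nu^2\le(a\tau)^2T\sigma^2\le1/(2\Lambda)$. The expected hinge loss of $u_t$ on this example is zero if $\nu=0$. Otherwise it is at most
$$\mathbb E[G\,\mathbf 1_{G>1}]=\frac{\nu}{\sqrt{2\pi}}e^{-1/(2\nu^2)}\le e^{-\Lambda}\le a .$$
Thus $\mathbb EL(u_t)\le a$, and the lemma follows from $L(\bar v)\le\frac1T\sum_tL(v_t)$. ∎

### A.2 Proof of Theorem 2

**Privacy guarantee.** Suppose that the changed example lies in a training block. The output depends on it only through that block's candidate, so Lemma 4 applies.

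Suppose instead that it lies in the validation set. The candidates are unaffected, and each weight in Step 4 changes by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. Each selection probability therefore changes by a factor of at most $e^\epsilon$.

**Accuracy guarantee.** We first bound the part of $w$ outside the estimated subspace.

**Lemma 6.** Let $\theta>0$ and $n^U\ge16r/(\theta\Delta_k)^2$. With probability at least $1-e^{-r}$, we have $\|\hat Qw\|\le\rho_0+\theta$.

*Proof.* Put $E=\hat\Sigma-\Sigma$ and $X=\hat QP$. The matrix $\Sigma$ commutes with $P$ and is at least $\lambda_k$ on its range. The matrix $\hat\Sigma$ commutes with $\hat Q$, and $\|\hat\Sigma\hat Q\|\le\lambda_{k+1}+\|E\|$ by Weyl's inequality. Since $\|X\|\le1$,
$$\lambda_k\|X\|\le\|X\Sigma\|=\|\hat\Sigma\hat QX-\hat QEP\|\le\lambda_{k+1}\|X\|+2\|E\| .$$
Therefore
$$\|\hat Qw\|\le\|w-Pw\|+\|X\|\le\rho_0+2\|E\|/\Delta_k.\tag{2}$$
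By independence, $\mathbb E\|E\|_F^2\le1/n^U$. Replacing one public point changes $\|E\|_F$ by at most $\sqrt2/n^U$. By McDiarmid's inequality, with probability at least $1-e^{-r}$,
$$\|E\|\le\|E\|_F\le\frac{1+\sqrt r}{\sqrt{n^U}}\le\frac{\theta\Delta_k}2 .\qquad∎$$

Take $\theta=\sqrt{\gamma_0}$ in setting (i) and $\theta=\mu$ in setting (ii). These choices give the stated values of $n^U$. Fix a public sample for which the conclusion of Lemma 6 holds. The hypothesis of Lemma 5 then holds almost surely on every block:

- In (i), take $u=w$. Its margin is at least $\mu$, and $\|\hat Qw\|^2\le\tau$ gives $|u|^2\le2$.
- In (ii), take $u=\hat Pw$. Then $|u|\le1$, and its margin is at least $\gamma_0-\|\hat Qw\|\ge\mu$.

*One candidate.* Let $S$ be a block and $(x,y)$ a fresh example. Let $S^i$ be $S$ with its $i$-th entry replaced by $(x,y)$. By Lemma 4 and then by symmetry,
$$
\mathbb E\operatorname{err}(\bar v(S))\le e^\epsilon\,\mathbb P\big[y\langle\bar v(S^i),x\rangle\le0\big]+a
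=e^\epsilon\,\mathbb P\big[y_i\langle\bar v(S),x_i\rangle\le0\big]+a .
$$
Average over $i$. Every mistake has hinge loss at least $1$, so Lemma 5 gives
$$\mathbb E\operatorname{err}(\bar v)\le e^\epsilon\cdot3a+a\le10a=\alpha/12 .$$
By Markov's inequality, each candidate has error at most $\alpha/6$ with probability at least $1/2$. The $r$ candidates are independent. Hence, with probability at least $1-2^{-r}$, some candidate $*$ has error at most $\alpha/6$.

*Selection.* Fix such a list of candidates, and let candidate $j$ have error greater than $\alpha$. Let $I_j,I_*\in\{0,1\}$ indicate the mistakes of these two candidates on one validation example. Since $\epsilon\le1$, checking the four cases shows that
$$e^{-\epsilon(I_j-I_*)/2}\le1-\tfrac\epsilon4(I_j-3I_*).$$
The right side has mean at most $1-\alpha\epsilon/8$. Also $m\ge4\sqrt T/\epsilon\ge16/(\alpha\epsilon)$. So candidate $j$ is selected with probability at most
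$$\mathbb E\,e^{-\epsilon(N_j-N_*)/2}\le(1-\alpha\epsilon/8)^{rm}\le e^{-2r}.$$
The total failure probability is at most $e^{-r}+2^{-r}+re^{-2r}\le3\cdot2^{-r}\le\beta$.

*Sample size.* Substituting the values of $T$ and $\sigma$ gives
$$n^L=2rm=O\Big(\frac{r\Lambda}{\alpha\epsilon}\Big(\frac{\sqrt k}{\mu}+\frac{\tau}{\mu^2}\Big)\Big).$$
We have $\tau\le2\rho_0^2+2\gamma_0$ in setting (i) and $\tau=0$ in setting (ii). This proves the theorem. ∎

### A.3 Proof of Corollary 3 and the shift guarantee

All three cases use Theorem 2(i), together with $\zeta\le\gamma_0$ and $\rho_0^2\le2\xi_0$.

**(a)** The second term of $n^L$ is at most twice the first.

**(b)** The unit vector $Pw/\|Pw\|$ has margin at least $\gamma_1=\gamma_0(1-\xi_0)$, so $D\in\mathcal D_{\gamma_1,0}$. Apply the theorem to this family. We have $\gamma_1\ge\zeta$, and $\zeta>0$ gives $\gamma_1>\gamma_0^2/10$. Both bounds in (1) follow.

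**(c)** If $\xi_0/\gamma_0^2<2k$, then $\xi_0/\gamma_0^2\le\sqrt{2k\xi_0}/\gamma_0\le\sqrt{2k}/\gamma_0$, so the first term of $n^L$ absorbs the second. Otherwise Proposition 1(b) applies, and every learner needs $\Omega(\xi_0/(\alpha\epsilon\gamma_0^2))$ labelled examples. The second term is then at most a constant times the sample size of the assumed learner. ∎

**Distribution shift.** Let $\Sigma^U$ be the second-moment matrix of the public distribution. For every unit vector $v$ we have $\langle v,x\rangle^2\in[0,1]$, so $\|\Sigma^U-\Sigma\|\le\eta$. Apply the concentration step of Lemma 6 to $\hat\Sigma-\Sigma^U$. Then (2) gives $\|\hat Qw\|\le\rho_0+2\eta/\Delta_k+\theta$. No other part of the proof uses the public distribution. ∎

### A.4 Proof of Proposition 1

**(a)** Let $y$ be a uniform sign. Let $x=ye_1$ with probability $3/4$, and $x=ye_2$ otherwise. Then $\Sigma=\operatorname{diag}(3/4,1/4)$. The unit vector $w=(\sqrt{1-\gamma_0^2},\gamma_0)$ has margin $\gamma_0$, and $\|w-Pw\|=\gamma_0\le\rho_0$. So $D\in\mathcal D_{\gamma_0,\xi_0}$.

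The matrix $\hat\Sigma$ is diagonal. Its diagonal entries can tie only if $n^U=2j$ is even, and then they do so with probability $\binom{2j}j(3/16)^j\le3/8$. Without a tie, $\hat P$ annihilates $e_1$ or $e_2$. It then merges two oppositely labelled points, each of mass at least $1/8$, and one of them must be misclassified.

**(b)** For $s\in\{-1,1\}^M$, define $D_s$ as follows. With probability $1-8\alpha$, output $(e_i,1)$ for a uniform $i\le k$. Otherwise output $(e_{k+j},s_j)$ for a uniform $j\le M$.

The marginal of $x$ does not depend on $s$. Its top eigenspace is spanned by $e_1,\dots,e_k$, and $\Delta_k=(1-8\alpha)/k-8\alpha/M\ge1/(2k)$. Since $k\gamma_0^2\le M\gamma_0^2\le\xi_0/2<1/2$, the unit vector
$$w=\sqrt{\frac{1-M\gamma_0^2}k}\,\sum_{i\le k}e_i+\gamma_0\sum_{j\le M}s_je_{k+j}$$
has margin $\gamma_0$ and satisfies $\|Pw\|\ge1-\xi_0$. So $D_s\in\mathcal D_{\gamma_0,\xi_0}$.

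Let $F$ be the fraction of the points $e_{k+1},\dots,e_{k+M}$ that the learner's output $h$ misclassifies. Error at most $\alpha$ forces $F\le1/8$. Hence $\mathbb EF\le1/8+\beta\le3/8$ for every $s$.

Changing one private example changes the probability of any event by at most $\epsilon+\delta$. Indeed, for $p,p'\in[0,1]$, the inequality $p\le e^\epsilon p'+\delta$ implies $p'\ge p-\epsilon-\delta$.

Let $s'$ be $s$ with coordinate $j$ flipped. Couple the samples from $D_s$ and $D_{s'}$ so that they have the same features. The private samples then differ in $8\alpha n^L/M$ entries on average, so
$$\mathbb P_s[h(e_{k+j})\ne s_j]+\mathbb P_{s'}[h(e_{k+j})\ne s_j']\ge1-\frac{8\alpha n^L(\epsilon+\delta)}M .$$
Averaging over $s$ and $j$ gives $\frac38\ge\frac12-4\alpha n^L(\epsilon+\delta)/M$, which is the claimed bound. ∎
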